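# Conditional Probability Estimation with Error $O(\sqrt{\min(\kappa,d)\,\epsilon_1})$ based on a Reweighting of Winnow

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the estimation of conditional probabilities by a truncated linear model that is only approximately correct. Suppose that some weight vector in dimension $d$ has squared approximation error $\epsilon_1$ and scores bounded by $\kappa$. Zhang, Damerau and Johnson showed that minimizing the loss of regularized Winnow gives error of order $\kappa\sqrt{\epsilon_1}$. We obtain order $\sqrt{\kappa\epsilon_1}$ by reweighting the Winnow update. Our main algorithm obtains order $\sqrt{\min(\kappa,d)\,\epsilon_1}$ for every distribution on a ball. It returns a weight vector, and its running time depends only polylogarithmically on the size of the weights. The same bound is attainable, with a more general predictor, for an unknown monotone Lipschitz link. We also show that $\sqrt{\kappa\epsilon_1}$ is the best power law in $\kappa$ and $\epsilon_1$ for efficient statistical query algorithms that return a weight vector, unless NP = RP.

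## 1. Introduction

Many applications of linear classifiers need a probability along with each decision. In the text chunker of Zhang et al. (2002), for example, a dynamic program combines the estimated probabilities of the individual tags. These estimates are truncated linear scores. The true probabilities will seldom have exactly this form, so it is important to know how much a learning algorithm amplifies the error of the model.

Theorem 2 of Zhang et al. (2002) answers this question for the loss of regularized Winnow. If some weight vector has squared approximation error $\epsilon_1$ and scores bounded by $\kappa$, then an $\epsilon_2$-approximate minimizer of the loss has error $O(\kappa\sqrt{\epsilon_1}+\epsilon_2)$. The loss is a matching loss in the sense of Auer et al. (1995), and such losses underlie much later work on generalized linear models (Kakade et al., 2011, Gollakota et al., 2023). To our knowledge, the best general guarantees for efficient algorithms still grow linearly with the scale of the scores.

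However, large scores are natural when many features support the same decision. The bound above says nothing once $\epsilon_1$ exceeds $1/\kappa^2$, even in dimension one. As we shall see, the fault lies with the estimator, so a sharper analysis cannot remove it.

In this paper, we give a polynomial time algorithm that finds a weight vector with error

$$O\Big(\sqrt{\min(\kappa,d)\,\epsilon_1}\Big)+\epsilon_2, \tag{1}$$

where $d$ is the dimension. This is our main result, Theorem 2. The amplification factor falls from $\kappa$ to $\sqrt\kappa$, and it is $O(\sqrt d)$ however large the scores are. We complement (1) with lower bounds for the exponents of $\epsilon_1$ and $\kappa$.

Section 2 sets up the problem. Section 3 shows where the original loss fails and derives a reweighted Winnow update. Section 4 describes the main algorithm and an extension to unknown links. Section 5 compares the results with earlier work and discusses their optimality, and Section 6 concludes. Formal statements and proofs are in the appendices.

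## 2. Conditional Probability Estimation with a Misspecified Model

We observe independent copies of $(x,y)\in\mathbb R^d\times\{-1,1\}$. Let $q(x)=P(y=1|x)$ and $m(x)=2q(x)-1$, and let $T(t)=\min(\max(t,-1),1)$. The error of a predictor $h$ is

$$\mathrm{err}(h)=E\,(m(x)-h(x))^2 .$$

We write $\mathrm{err}(w)$ when $h(x)=T(w^\top x)$. Our basic assumption is that some $\bar w$ satisfies

$$\mathrm{err}(\bar w)\le\epsilon_1,\qquad |\bar w^\top x|\le\kappa\ \text{ almost surely},\qquad \kappa\ge1. \tag{2}$$

The learner sees $y$ but not $m(x)$. It can nevertheless compare predictors, because

$$E\,(y-h(x))^2=\mathrm{err}(h)+E\,(y-m(x))^2. \tag{3}$$

Note that $\epsilon_1$ does not include the label noise, which is the last term of (3). It can therefore be far smaller than the best squared loss in the model, which we denote by opt.

A *statistical query* (Kearns, 1998) asks for the expectation of a $[-1,1]$-valued function of $(x,y)$ to within a given tolerance. The algorithms of Section 4 use polynomially many queries of inverse polynomial tolerance. We answer each query from a fresh sample of polynomial size. By Hoeffding's inequality all answers are then valid with probability $1-\delta$, and our proofs work on this event. Their running times count arithmetic operations on real numbers, including square roots.

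Throughout, $\|\cdot\|$ is the Euclidean norm, $t_\pm=\max(\pm t,0)$, and $k=\min(\kappa,d)$.

## 3. Regularized Winnow and Reweighted Winnow

The loss of regularized Winnow is $f(w^\top x\,y)$, where $f$ is convex with $f'(t)=T(t)-1$. Its gradient is $(T(w^\top x)-y)x$. Under (2), any $\hat w$ whose expected loss is within $\epsilon_2$ of the infimum satisfies

$$\mathrm{err}(\hat w)\le\epsilon_1+2(\kappa-1)\sqrt{\epsilon_1}+2\epsilon_2. \tag{4}$$

This is Theorem 2 of Zhang et al. (2002), after restoring a factor of two that is dropped when their Lemma 1 is applied.

The order of (4) is exact for this loss. Let $d=1$, $\kappa\ge2$ and $0<\rho=\kappa\sqrt{\epsilon_1}\le1/4$. With probability $\rho$ let $x=1$ and $m(x)=1$. Otherwise let $x=\kappa$ and $m(x)=1-\sqrt{\epsilon_1}$. Then $\bar w=1$ satisfies (2). The derivative of the expected loss at $w=1/2$ is $(1-\rho)\rho-\rho/2>0$. Hence every minimizer is below $1/2$ and has error at least $\kappa\sqrt{\epsilon_1}/4$.

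In this example, a small model error at a point with a large score overwhelms the rest of the data. We make two changes to the gradient. First, we shrink the prediction to $(1-\tau)T(w^\top x)$, so that model errors below $\tau$ at saturated points push in the correct direction. Shrinkage has a price proportional to the current score. To cap that price, we also multiply by

$$a(t)=\frac{2}{1+\max(1,|t|)}$$

at $t=w^\top x$. The resulting residual is $\psi(t,y)=a(t)\big((1-\tau)T(t)-y\big)$.

Both devices come from work on classification with label noise. The shrinkage corresponds to the leaky loss used by Bylander (1994) and Diakonikolas et al. (2019). Division by the current margin is used by Chen et al. (2020), and $\psi$ is close to the residual of the Perspectron (Chandrasekaran et al., 2024). Our contribution here is the analysis of probability estimates under misspecification.

We insert $\psi$ into the balanced, normalized multiplicative update of Kivinen and Warmuth (1997). Let $\tilde x=[x,-x]$, and maintain $u=[u_+,u_-]\in\mathbb R^{2d}$, with all entries initially $B/(2d)$. At the $i$-th example we set $w^i=u_+-u_-$ and update

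$$u_j\leftarrow u_j\exp\big(-\eta\,\psi(w^{i\top}x^i,y^i)\,\tilde x^i_j\big). \tag{5}$$

We then rescale $u$ to have sum $B$. We call this method *reweighted Winnow*.

Appendix A shows that if $\|x\|_\infty\le1$ and $\|\bar w\|_1\le B$, then one pass over $O(B^2\ln(2d)/\epsilon_2^2)$ examples gives expected error at most

$$\epsilon_1+\sqrt{8(\kappa-1)\epsilon_1}+\epsilon_2 .$$

The sample size is logarithmic in $d$, so Winnow's tolerance of irrelevant features is retained.

## 4. Description of the Main Algorithm

We now assume $\|x\|\le1$ and $\|\bar w\|\le B$, where $B\ge1$ may be exponentially large. To replace $\kappa$ by $\min(\kappa,d)$, we must limit the influence of points that are outlying in the unknown direction $w-\bar w$.

### 4.1 Layers of Bounded Influence

Given a feature map $z(x)\in\mathbb R^D$, a set of inputs $R$ and an invertible matrix $A$, define

$$\omega(x)=\frac{1_R(x)}{\max(1,\|A^{-1}z(x)\|)},\qquad \phi(x)=\omega(x)A^{-1}z(x). \tag{6}$$

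Thus $\|\phi\|\le1$. A point of $R$ is *clipped* if $\omega<1$. For a given $\pi$, Lemma 2 finds a matrix $A$ that clips probability at most $\pi/4$. At the same time, apart from a negligible term, the maximum of every function $|\omega v^\top z|$ is $O(D/\pi)$ times its mean.

The matrix $AA^\top$ is a regularized M-estimator of scatter (Maronna, 1976). It plays the role that outlier removal and Forster transforms play in learning noisy halfspaces (Blum et al., 1998, Diakonikolas et al., 2021).

The clipped points may carry all of the error, so we repeat the construction on them. Start from a set $R_0$ of probability at most $\pi_0$. At stage $j$, apply Lemma 2 to $R_j$ with $\pi_j=4^{-j}\pi_0$, obtaining $A_j,\omega_j,\phi_j$, and let $R_{j+1}$ be the clipped set. After $J$ stages,

$$P(R_j)\le\pi_j\quad(0\le j\le J),\qquad \sum_{j<J}\omega_j\ge1\ \text{ on } R_0\setminus R_J. \tag{7}$$

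### 4.2 Cutting Planes

Fix $\tau=2^{-J}$ with $J\ge1$, and a current weight $w$. Build the layers for $z=a(w^\top x)x$, with $R_0$ the whole space and $\pi_0=1$. Layer $j$ receives its own shrinkage $\tau_j=2^j\tau$, and we set

$$g_j=E\big[\omega_j\,\big((1-\tau_j)T(w^\top x)-y\big)\,z\big]\qquad(0\le j<J). \tag{8}$$

The choice of $\tau_j$ is the main point. Each layer has enough shrinkage to absorb the entire model error, yet the total price $\sum_j\tau_j\pi_j$ is at most $2\tau$.

Appendix B shows that $\sum_jg_j$ separates any inaccurate $w$ from a neighborhood of $\bar w$. We can therefore apply the ellipsoid method, as Cohen (1997) and Chen et al. (2020) did for noisy halfspaces. This gives (1) without knowledge of $\kappa$ or $\epsilon_1$.

### 4.3 Using an Unknown Link

Suppose that $T$ in (2) is replaced by an unknown nondecreasing 1-Lipschitz function with values in $[-1,1]$. This covers the logistic model. We maintain a predictor $h$ with finitely many values and build layers inside each of its level sets. Whenever the residual $y-h$ is correlated with the functions $\omega_j$ or $\phi_j$, we use them to update $h$.

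Boosting within level sets follows Kalai (2004) and the multicalibration algorithm of Hébert-Johnson et al. (2018). Appendix C shows that with our layers the final predictor satisfies (1).

## 5. Comparison and Error Analysis

### 5.1 Comparison with Other Methods

Table 1 lists guarantees for inputs in the unit ball, omitting constants and $\epsilon_2$. In this setting one can always take $\kappa\le B$ and $\epsilon_1\le\mathrm{opt}$.

| method | link | output | bound |
|---|---|---|---|
| convex loss (Zhang et al., 2002) | $T$ | weight vector | $\kappa\sqrt{\epsilon_1}$ |
| omniprediction (Gollakota et al., 2023) | unknown | general predictor | $B\sqrt{\mathrm{opt}}$ |
| Theorem 1 | $T$ | weight vector | $\sqrt{\kappa\epsilon_1}$ |
| Theorem 2 | $T$ | weight vector | $\sqrt{\min(\kappa,d)\epsilon_1}$ |
| Theorem 3 | unknown | general predictor | $\sqrt{\min(\kappa,d)\epsilon_1}$ |

Table 1: Earlier and new guarantees under misspecification

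The closest later result is that of Gollakota et al. (2023). They bound the squared loss by $O(B\sqrt{\lambda\,\mathrm{opt}})+\epsilon_2$, where $\lambda$ bounds the directional second moments, and they ask for the optimal bounds. Their theorem allows unbounded inputs and benefits from small $\lambda$. In the worst case over the unit ball, Theorem 3 and (3) improve their bound for binary labels to $O(\sqrt{\min(B,d)\,\mathrm{opt}})+\epsilon_2$.

Loss $O(\mathrm{opt})$ is attainable under additional assumptions, such as a link whose slope is bounded below (Frei et al., 2020) or a well spread input distribution (Wang et al., 2023). Without such assumptions, constant factor approximation is hard under cryptographic assumptions (Diakonikolas et al., 2022).

Chen et al. (2020) treat a different misspecified model. They bound classification error, and their output under misspecification is not a weight vector. Chandrasekaran et al. (2025) learn certain generalized linear models with polylogarithmic dependence on the Lipschitz constant, as a step toward learning halfspaces over the hypercube.

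### 5.2 Error Analysis

Appendix D identifies two sources of error that efficient algorithms cannot avoid.

1. Even for $\kappa=2$, every statistical query algorithm of polynomial complexity has worst case error $\Omega(\sqrt{\epsilon_1})$, whatever the form of its output (Theorem 4).
2. For large $\kappa$ and $\epsilon_1=4/\kappa$, no efficient algorithm finds a weight vector of error $1/50$, unless NP = RP (Theorem 5).

Consider a statistical query algorithm that runs in time polynomial in $d$, $B$ and $1/\epsilon_2$. Suppose it returns a weight vector with error at most $C\kappa^\alpha\epsilon_1^\beta+\epsilon_2$ for all $\kappa\ge1$ and $0<\epsilon_1\le1$. The first statement, with $\epsilon_2=\epsilon_1$ small and $d\to\infty$, forces $\beta\le1/2$. The second forces $\alpha\ge\beta$ unless NP = RP. Consequently

$$\kappa^\alpha\epsilon_1^\beta\ge(\kappa\epsilon_1)^\beta\ge\sqrt{\kappa\epsilon_1}$$

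throughout the nontrivial range $\kappa\epsilon_1\le1$. This is optimality among power laws. It does not give a matching lower bound at every pair $(\kappa,\epsilon_1)$.

## 6. Conclusion

We have shown that the factor $\kappa$ in the guarantee for regularized Winnow can be replaced by $O(\sqrt{\min(\kappa,d)})$ in polynomial time, with the same form of output. The step from $\kappa$ to $\sqrt\kappa$ needs only a scalar change to a multiplicative update. The bound in terms of $d$ comes from layers of bounded influence with increasing shrinkage.

We do not know whether $\sqrt d$ is optimal, or whether a general predictor can achieve a smaller power of $\kappa$. We have also not tested the new update on chunking data.

## Appendix A. Error Bound for Reweighted Winnow

The following pointwise inequality is used for both Theorem 1 and Theorem 2.

**Lemma 1** *Let $s,t\in\mathbb R$, $m\in[-1,1]$ and $\tau\in[0,1]$. Put $b=T(t)$, $r=T(s)$, $e=s-r$, $p=(1-\tau)b$ and $\Delta=a(t)(t-s)$. Then $|\Delta|\le2+a(t)|e|$, and*

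$$(p-m)\Delta\ge(b-m)(b-r)-2\tau+a(t)|e|\,(\tau-|m-r|), \tag{9}$$

$$(p-r)\Delta\ge(b-r)^2+\tau|\Delta|-4\tau. \tag{10}$$

**Proof** Write $\Delta=\Delta_0-a(t)e$ with $\Delta_0=a(t)(t-r)$. The definition of $a$ gives $|\Delta_0|\le2$, which proves the first claim. Next, $(b-m)\Delta_0\ge(b-m)(b-r)$ in each of three cases:

- $|t|\le1$: here $\Delta_0=b-r$.
- $t>1$: here $b-m\ge0$ and $\Delta_0-(b-r)=(t-1)(1+r)/(1+t)\ge0$.
- $t<-1$: this is symmetric to the previous case.

Since $|p-b|\le\tau$, we get $(p-m)\Delta_0\ge(b-m)(b-r)-2\tau$.

If $e\ne0$, then $r$ is the sign of $e$, so $mr=1-|m-r|$ and $pr\le1-\tau$. Thus

$$(m-p)e=|e|(mr-pr)\ge|e|(\tau-|m-r|).$$

Multiplying by $a(t)$ and adding proves (9). For (10), take $m=r$ and use $a(t)|e|\ge|\Delta|-2$. ■

**Theorem 1** *Assume (2), $\|x\|_\infty\le1$ and $\|\bar w\|_1\le B$. Run (5) on $n$ examples with $\tau\in[0,1]$ and $\eta=\sqrt{\ln(2d)/(2n)}$, and choose $\hat w$ uniformly from $w^1,\dots,w^n$. Let $\xi=m(x)-T(\bar w^\top x)$ and $\epsilon_2=6B\sqrt{\ln(2d)/n}$. Then*

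$$E\,\mathrm{err}(\hat w)\le\epsilon_1+4\tau+2E\big[(|\bar w^\top x|-1)_+\,(|\xi|-\tau)_+\big]+\epsilon_2. \tag{11}$$

*In particular, for $\tau=\min(1,\sqrt{(\kappa-1)\epsilon_1/8})$,*

$$E\,\mathrm{err}(\hat w)\le\epsilon_1+\sqrt{8(\kappa-1)\epsilon_1}+\epsilon_2.$$

**Proof** Exponential weighting of $N$ experts with losses in $[-2,2]$ has regret at most $(\ln N)/\eta+2\eta n$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). We have $|\psi\tilde x_j|\le2$. Also $\bar w=\bar u_+-\bar u_-$ for some nonnegative $\bar u$ of sum $B$. Therefore

$$\sum_{i=1}^n\psi(w^{i\top}x^i,y^i)\,(w^i-\bar w)^\top x^i\le B\sqrt{8n\ln(2d)}.$$

Given the past and $x^i$, the expectation of the $i$-th term is the left side of (9), with $t=w^{i\top}x^i$, $s=\bar w^\top x^i$ and $m=m(x^i)$. On the right side of (9) we use

$$2(b-m)(b-r)\ge(b-m)^2-\xi^2,\qquad a(t)|e|(\tau-|\xi|)\ge-(|s|-1)_+(|\xi|-\tau)_+.$$

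Taking expectations and multiplying by $2/n$ gives (11).

For $\tau>0$ we have $(|\xi|-\tau)_+\le\xi^2/(4\tau)$. The two middle terms of (11) then sum to at most $4\tau+(\kappa-1)\epsilon_1/(2\tau)$. This proves the last claim when the stated $\tau$ lies in $(0,1)$. If it is $0$, both middle terms vanish. If it is $1$, the claim follows from $\mathrm{err}\le4$. ■

At $\tau=0$, inequality (11) recovers the approximation terms of (4). If $\kappa\epsilon_1$ is unknown, one can try a geometric grid of values of $\tau$ and select on held-out data using (3).

## Appendix B. Error Bound for the Main Algorithm

We first construct the matrix used in (6).

**Lemma 2** *Let $z(x)\in\mathbb R^D$ satisfy $\|z\|\le1$, and suppose that $z$ and $1_R$ can be evaluated. Let $\pi\in(0,4]$ and $\mu\in(0,1]$. With a number of operations and evaluations polynomial in $D$, $1/\pi$ and $\ln(1/\mu)$, one can find $A$ such that:*

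*(a) the clipped set has probability at most $\pi/4$;*

*(b) for every $v\in\mathbb R^D$, with $M=\|A^\top v\|$ and $U=E|\omega v^\top z|$,*

$$|\omega v^\top z|\le M\le\max\big(32DU/\pi,\ 2\sqrt\mu\,\|v\|\big).$$

**Proof** Let $\lambda=\pi/(8D)$. For a positive definite $\Sigma$ with Cholesky factorization $AA^\top$, define $\omega$ and $\phi$ by (6), and put

$$F(\Sigma)=\lambda^{-1}E[\omega^2zz^\top]+\mu I=\lambda^{-1}A\,E[\phi\phi^\top]A^\top+\mu I .$$

Since $\omega^2=1_R/\max(1,z^\top\Sigma^{-1}z)$, for every $c\ge1$ we have

$$\Sigma'\preceq c\Sigma\quad\Longrightarrow\quad F(\Sigma')\preceq cF(\Sigma). \tag{12}$$

Let $L=\lceil3D\ln(1+1/(\lambda\mu))\rceil$ and $\gamma=1/(10DL)$. Start at $\Sigma_0=(\lambda^{-1}+\mu)I$, so that $F(\Sigma_0)\preceq\Sigma_0$. Given $\Sigma_i$, form a symmetric estimate of $E[\phi\phi^\top]$ with entrywise error at most $\gamma\lambda/(2D)$. Substitute it into $F$ and add $\gamma\Sigma_i/2$. The result $\Sigma_{i+1}$ satisfies

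$$F(\Sigma_i)\preceq\Sigma_{i+1}\preceq F(\Sigma_i)+\gamma\Sigma_i.$$

By (12) and induction,

$$F(\Sigma_i)\preceq(1+i\gamma)\Sigma_i,\qquad \Sigma_{i+1}\preceq(1+(i+1)\gamma)\Sigma_i.$$

Stop at the first $i<L$ with $\Sigma_{i+1}\succeq\frac35\Sigma_i$. A step that does not stop multiplies the determinant by at most $\frac35(1+\frac1{10D})^D<\frac23$. After $L$ such steps we would have $\det\Sigma_L<\mu^D$, contradicting $\Sigma_L\succeq\mu I$. So the procedure stops, and $\Sigma=\Sigma_i$ satisfies

$$\tfrac12\Sigma\preceq F(\Sigma)\preceq2\Sigma.$$

The upper bound gives $E\|\phi\|^2\le2\lambda D=\pi/4$. Clipped points have $\|\phi\|=1$, so (a) follows.

For (b), the identity $\omega v^\top z=\phi^\top A^\top v$ gives the first inequality. The lower bound on $F$ then gives $M^2/2\le MU/\lambda+\mu\|v\|^2$. If $M>2\sqrt\mu\|v\|$, this implies $M\le4U/\lambda=32DU/\pi$. ■

In Section 4.2 we use $\mu=1/(64B^2)$. Since $A_j^{-1}g_j$ is the mean of a vector of norm at most $2$, we can compute estimates $\hat g_j$ with

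$$\|A_j^{-1}(\hat g_j-g_j)\|\le\frac{\tau_j\pi_j}{128d}. \tag{13}$$

Let $\hat g=\sum_{j<J}\hat g_j$.

**Lemma 3** *Let $\|w\|,\|w^*\|\le2B$. Suppose that $|w^{*\top}x|\le\kappa+1$ almost surely and $\mathrm{err}(w^*)\le\tau^2/(64k)$. Then*

$$\hat g^\top(w-w^*)\ge E\big(T(w^\top x)-T(w^{*\top}x)\big)^2-12\tau.$$

**Proof** Let $v=w-w^*$. We use the notation of Lemma 1 with $t=w^\top x$ and $s=w^{*\top}x$. Then $\Delta=v^\top z$ and $|\Delta|\le2+\kappa\le3\kappa$.

Fix a layer $j$, and let $M$ and $U$ be as in Lemma 2. Since $2\sqrt\mu\|v\|\le1$, we have $M\le32dU/\pi_j+1$. Hence

$$|\omega_j\Delta|\le\min(M,3\kappa)\le k\,(32U/\pi_j+3).$$

Now $\tau^2=\tau_j^2\pi_j$. The Cauchy–Schwarz inequality, followed by the arithmetic-geometric mean inequality, gives

$$|E\,\omega_j(m-r)\Delta|\le\Big(\frac{\tau_j^2\pi_j}{64}\Big(\frac{32U}{\pi_j}+3\Big)U\Big)^{1/2}=\tau_j\sqrt{U\Big(\frac U2+\frac{3\pi_j}{64}\Big)}\le\tau_j\Big(\frac{3U}4+\frac{3\pi_j}{128}\Big).$$

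By (13),

$$|(\hat g_j-g_j)^\top v|\le\frac{\tau_j\pi_jM}{128d}\le\tau_j\Big(\frac U4+\frac{\pi_j}{128}\Big).$$

Replace $y$ by $m(x)$ in (8), and apply (10) with shrinkage $\tau_j$. Since $E\omega_j\le\pi_j$,

$$g_j^\top v\ge E\,\omega_j(b-r)^2+\tau_jU-4\tau_j\pi_j-|E\,\omega_j(m-r)\Delta|.$$

When the last three displays are combined, the terms in $U$ cancel. We obtain

$$\hat g_j^\top v\ge E\,\omega_j(b-r)^2-5\tau_j\pi_j.$$

Finally, sum over $j$. We have $\sum_j\tau_j\pi_j\le2\tau$. By (7), $\sum_jE\,\omega_j(b-r)^2\ge E(b-r)^2-4\pi_J$, and $4\pi_J=4\tau^2\le2\tau$. ■

**Theorem 2** *Assume (2), $\|x\|\le1$ and $\|\bar w\|\le B$. There is an algorithm which, given $B\ge1$ and $\epsilon_2,\delta\in(0,1)$, uses time and samples polynomial in $d$, $1/\epsilon_2$, $\ln B$ and $\ln(1/\delta)$, and with probability at least $1-\delta$ returns $\hat w$ with*

$$E\,\big(2q(x)-1-T(\hat w^\top x)\big)^2\le416\sqrt{\min(\kappa,d)\,\epsilon_1}+\epsilon_2.$$

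**Proof** For each power of two $\tau\in[\epsilon_2/52,1/2]$, run the ellipsoid method from the ball of radius $2B$ about the origin. At a center $w$ we proceed as follows.

- If $\|w\|>2B$, keep the halfspace $\{u:w^\top(w-u)\ge0\}$, which contains the initial ball.
- Otherwise record $w$, compute $\hat g$, and keep $\{u:\hat g^\top(w-u)\ge0\}$. Stop if $\hat g=0$.

Each central cut multiplies the volume of the enclosing ellipsoid by at most $e^{-1/(2d+2)}$ (Grötschel et al., 1988); for $d=1$ this is bisection. Stop when the volume is less than that of a ball of radius $\varrho=\tau/(16\sqrt d)$. This takes $O(d^2\ln(2B/\varrho))$ steps.

Let $\tau$ be the smallest power of two that is at least $\max(16\sqrt{k\epsilon_1},\epsilon_2/52)$. We claim that some recorded vector has error at most $13\tau$. This is trivial if $\tau\ge1$, so assume $\tau\le1/2$.

Every $w^*$ within distance $\varrho$ of $\bar w$ meets the conditions of Lemma 3, because $\varrho\le1$ and

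$$\sqrt{\mathrm{err}(w^*)}\le\sqrt{\epsilon_1}+\varrho\le\frac{\tau}{8\sqrt k}.$$

The run either meets $\hat g=0$ or cuts off one such $w^*$. In both cases, $\hat g^\top(w-w^*)\le0$ for some recorded $w$ and some such $w^*$. By Lemma 3 and the triangle inequality,

$$\mathrm{err}(w)\le\big(\sqrt{12\tau}+\tau/8\big)^2\le13\tau.$$

This proves the claim, and $13\tau\le416\sqrt{k\epsilon_1}+\epsilon_2/2$.

Estimate the squared loss of every recorded vector to within $\epsilon_2/4$, and return the one with the smallest estimate. By (3), this adds at most $\epsilon_2/2$ to the error. ■

Since $\kappa=B$ is always admissible, the bound $416\sqrt{d\epsilon_1}+\epsilon_2$ needs no separate assumption on the scores.

## Appendix C. Error Bound for an Unknown Link

**Theorem 3** *Let $\|x\|\le1$, $\|\bar w\|\le B$ and $|\bar w^\top x|\le\kappa$, with $B,\kappa\ge1$. Suppose that $E(m(x)-\sigma(\bar w^\top x))^2\le\epsilon_1$ for some nondecreasing 1-Lipschitz $\sigma:\mathbb R\to[-1,1]$. There is an algorithm, with inputs and complexity as in Theorem 2, that with probability at least $1-\delta$ returns an efficiently computable predictor $h$ with*

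$$\mathrm{err}(h)\le C\sqrt{\min(\kappa,d)\,\epsilon_1}+\epsilon_2,$$

*where $C$ is an absolute constant.*

**Proof** We may assume $\kappa\le B$ and $\epsilon_1\le4$. Let $\eta$ be a sufficiently small constant multiple of $\epsilon_2$, and set

$$D=d+1,\quad z=\frac{(x,1)}{\sqrt2},\quad J=\lceil\log_4(1/\eta)\rceil,\quad \mu=\Big(\frac{\eta}{8B}\Big)^2,\quad \alpha=\frac{\eta}{DJ}.$$

The predictor takes values in a grid of $G=O(\alpha^{-2})$ points of $[-1,1]$ that contains $0$ and $\pm1$ and has spacing at most $\alpha^2/8$. Initially $h=0$.

*One round.* For each grid value $c$, compute $\rho_c$ with

$$P(h=c)+1/G\le\rho_c\le P(h=c)+3/G.$$

Thus $\sum_c\rho_c\le4$. Build $J$ layers from $R_0=\{h=c\}$ and $\pi_0=\rho_c$. The *tests* for $c$ are the functions $\pm\omega_j$ and $u^\top\phi_j$, for $j<J$ and $\|u\|\le1$. Let $\alpha_c$ be the largest value of $E(y-c)g$ over these tests $g$.

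Estimate each $E(y-c)\omega_j$ and $E(y-c)\phi_j$ to within $\alpha/G$ in norm, and choose the apparently best test for each $c$. If the estimated values sum to less than $2\alpha$, stop. In that case $\sum_c\alpha_c\le3\alpha$.

Otherwise the sum $g$ of the chosen tests satisfies $|g|\le1$ and $E(y-h)g\ge\alpha$. Replace $h$ by $T(h+\alpha g)$, rounded to the grid. The step lowers $E(y-h)^2$ by at least $\alpha^2$, truncation does not raise it, and rounding raises it by at most $\alpha^2/2$. So there are at most $2/\alpha^2$ updates. The predictor is evaluated by replaying them.

*One layer of the final predictor.* Fix $c$ and $j$, and write $\omega$ and $\pi$ for the weight and parameter of this layer. Define

$$\xi=m-\sigma(\bar w^\top x),\qquad e_c=E\,\xi^21_{\{h=c\}},\qquad r=\sigma(\bar w^\top x)-c,$$

$$W=E\,\omega r^2,\qquad V=\min(E\,\omega r_+,\ E\,\omega r_-).$$

We claim that

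$$W\le O\big(\sqrt{k\pi e_c}+D\alpha_c\big)+\eta\pi. \tag{14}$$

The tests $\pm\omega$ give $|E\,\omega r|\le\alpha_c+\sqrt{\pi e_c}$. Since $|r|\le2$,

$$W\le2E\,\omega|r|=4V+2|E\,\omega r|\le4V+2\alpha_c+2\sqrt{\pi e_c}. \tag{15}$$

This proves (14) if $V\le64D\alpha_c$, so assume $V>64D\alpha_c$. Then $r$ takes both signs, and $\sigma(t_0)=c$ for some $t_0\in[-\kappa,\kappa]$. Put $s=\bar w^\top x-t_0=v^\top z$, where $\|v\|\le2B$. We have $rs\ge0$ and $|r|\le|s|\le2\kappa$.

Let $M$ and $U$ be as in Lemma 2. If $M\le4B\sqrt\mu=\eta/2$, then $W\le2U\le2M\pi\le\eta\pi$, and (14) holds. We may therefore assume $0<M\le32DU/\pi$.

Let $Q=E\,\omega rs$. The functions $r_+$ and $s_+$ are nondecreasing in $s$, while $r_-$ and $s_-$ are nonincreasing. Two functions that are monotone in the same direction have nonnegative covariance. Applying this under the probability measure proportional to $\omega\,dP$, and using $E\omega\le\pi$, gives

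$$Q=E\,\omega r_+s_++E\,\omega r_-s_-\ge VU/\pi.$$

Also $Q\ge W$. On the other hand, $\omega s/M$ is a test, so

$$Q=E\,\omega(y-c)s-E\,\omega\xi s\le\alpha_cM+\sqrt{e_c\min(M,2\kappa)\,U}.$$

Here $\alpha_cM\le VU/(2\pi)\le Q/2$. Hence $Q^2\le4e_c\min(M,2\kappa)U$.

Comparing with $Q^2\ge(VU/\pi)^2$ gives $V^2\le128D\pi e_c$. Comparing with $Q^2\ge WVU/\pi$ gives $WV\le8\kappa\pi e_c$. Thus $\min(V,W)\le16\sqrt{k\pi e_c}$, which together with (15) proves (14).

*Summation.* Over all $c$ and $j<J$ we have

$$\sum\sqrt{\pi e_c}\le2\sum_c\sqrt{\rho_ce_c}\le4\sqrt{\epsilon_1},\qquad \sum D\alpha_c\le3\eta,\qquad \sum\pi\le6.$$

The sets $R_J$ have total probability at most $4\eta$. By (7) and (14),

$$E(\sigma(\bar w^\top x)-h)^2=O(\sqrt{k\epsilon_1}+\eta).$$

The triangle inequality and $\epsilon_1\le2\sqrt{k\epsilon_1}$ complete the proof. ■

## Appendix D. Lower Bounds

The first bound uses the Fourier method of Blum et al. (1994). The idea of hiding a planted structure by matching low order moments in each class appears in the work of Diakonikolas and Kane (2022) on Massart noise. Guo and Vijayaraghavan (2024) prove a related bound for correlational queries and biased ReLUs.

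**Theorem 4** *For each integer $K\ge1$ there are $c_K>0$ and $d_K$ such that the following holds for all $d\ge d_K$ and $\epsilon_1\in(0,1]$. Consider any algorithm making at most $d^K$ statistical queries of tolerance $d^{-K}$. There is a distribution, with inputs in $\{-1,1\}^d$ and an appended constant feature, that satisfies (2) with $\kappa=2$ and $\|\bar w\|_1\le2$, and there is a valid oracle for it, on which the output $h$ has $\mathrm{err}(h)\ge c_K\sqrt{\epsilon_1}$ with probability at least $2/3$.*

**Proof** Let $\ell=3K+1$, $N=4\ell$, $\theta=1/(2N)$ and $\beta=\sqrt{\epsilon_1}/8$, and assume $d\ge2N$. For a set $S$ of $N$ coordinates, let $H_S=\{x:x_i=1\text{ for all }i\in S\}$. Let $\chi_S(x)$ be the average of $\prod_{i\in I}x_i$ over all $I\subseteq S$ with $|I|\ge\ell$.

On $H_S$ we have $\chi_S=1$. Off $H_S$, the products over all subsets of $S$ sum to zero. By Chebyshev's inequality, at most a quarter of the subsets have $|I|<\ell$. Hence $|\chi_S|\le1/3$ off $H_S$. Define

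$$P_S(x,1)=2^{-d}\theta\beta,\qquad P_S(x,-1)=2^{-d}\big(1-\theta\beta-(1-\beta)\chi_S(x)\big).$$

This is a probability distribution. Relative to the uniform measure $\nu$, the density of $x$ is $\beta$ on $H_S$ and at least $1/2$ elsewhere. So $q=\theta$ on $H_S$, and $q\le2\theta\beta\le\theta/4$ elsewhere. The score

$$\bar w^\top x=-\frac32+\frac1N+\frac1{2N}\sum_{i\in S}x_i$$

equals $2\theta-1$ on $H_S$ and is at most $-1$ elsewhere. Thus $\mathrm{err}(\bar w)\le(4\theta\beta)^2\le\epsilon_1$ and $\|\bar w\|_1\le2$.

Let $P_0$ be defined in the same way with $\chi_S$ replaced by zero. For a query $g$, the expectations under $P_S$ and $P_0$ differ by at most $|E_\nu\,g(x,-1)\chi_S(x)|$. Choose $S$ uniformly, and then choose $I$ uniformly among its subsets of size at least $\ell$. Each fixed set occurs as $I$ with probability at most $1/\binom d\ell$. By Jensen's inequality and Parseval's identity, the difference of expectations has mean square at most $1/\binom d\ell$.

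Fix the algorithm's random bits and answer its queries according to $P_0$. These answers are valid for all but a fraction $d^{3K}/\binom d\ell=O_K(1/d)$ of the sets $S$. The resulting output $h$ does not depend on $S$. Let $Z=\{x:(1+h(x))/2\ge\theta/2\}$. Under $P_S$,

$$\mathrm{err}(h)\ge\frac{\theta^2}{8}\,\nu(Z\setminus H_S)+\theta^2\beta\,\nu(H_S\setminus Z)\ge\theta^2\beta\,\nu(Z\triangle H_S).$$

In terms of Fourier coefficients,

$$\nu(Z\cap H_S)-2^{-N}\nu(Z)=2^{-N}\sum_{\emptyset\ne I\subseteq S}\widehat{1_Z}(I).$$

By the same argument, this has mean square at most $1/d$. So it is at most $2^{-N-2}$ for all but a fraction $O_K(1/d)$ of the sets $S$. For those sets,

$$\nu(Z\triangle H_S)=\nu(Z)+2^{-N}-2\nu(Z\cap H_S)\ge2^{-N-1}.$$

Let the oracle for $P_S$ give the $P_0$ answer whenever that answer is valid. Averaging over the random bits yields a set $S$ as required, with $c_K=\theta^22^{-N-4}$. ■

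The second bound uses Smooth Label Cover. An instance is a regular graph with vertex set $\mathcal V$, together with a map $\pi_{ev}:[n]\to[n']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $l:\mathcal V\to[n]$ satisfies $e=\{u,v\}$ if $\pi_{eu}(l(u))=\pi_{ev}(l(v))$.

We need the following result of Guruswami et al. (2012), in the form given by Briët et al. (2015, Theorem 2.1). For all $\zeta,\gamma>0$ there are constants $n,n'$, and a constant $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have two further properties:

- Every fiber of every $\pi_{ev}$ has at most $t$ elements.
- For each $v$ and $i\ne i'$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.

The linear constraints and the decoding below follow these two papers. We supply a distribution suited to the truncated model.

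**Theorem 5** *Fix an integer $\kappa\ge200$. Suppose that an algorithm runs in time polynomial in $d$ and $B$, and returns $\hat w$ with $\mathrm{err}(\hat w)\le1/50$ with probability at least $2/3$ whenever (2) holds with $\epsilon_1=4/\kappa$, $\|x\|\le1$ and $\|\bar w\|_1\le B$. Then NP = RP. This remains true if the output may include a constant offset.*

**Proof** Let $\beta=1/(10\sqrt\kappa)$, $\zeta=\beta^4/64$ and $\gamma=\frac18\big(\beta^2/(16t^2)\big)^2$. Given an instance, consider the subspace of vectors $w=(w_v)_{v\in\mathcal V}$, with $w_v\in\mathbb R^n$, such that

$$\sum_{i:\pi_{eu}(i)=j}w_{u,i}=\sum_{i:\pi_{ev}(i)=j}w_{v,i}\qquad\text{for all }e=\{u,v\}\text{ and all }j. \tag{16}$$

Let $\Pi$ be the orthogonal projection onto this subspace. To draw an example, choose $v$ uniformly and let $z$ vanish outside block $v$. The entries of block $v$ are independent, equal to $-\kappa$ with probability $1/(\kappa+1)$ and to $1$ otherwise. Choose $y$ uniformly and independently, and set $x=y\Pi z$.

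Dividing $x$ by $\kappa n$ and scaling the weights accordingly meets the norm conditions with $B=\kappa n|\mathcal V|$, so we ignore this scaling. The support has polynomial size. Hence the squared loss of a given predictor can be computed in polynomial time.

Suppose the instance is satisfiable, and let $\bar w$ be the indicator vector of a satisfying labeling. It obeys (16), and $y\bar w^\top x\in\{1,-\kappa\}$. Its squared loss is $4/(\kappa+1)$. By (3), assumption (2) holds and $E(y-m)^2\le1/50$. A successful output therefore has squared loss at most $1/25$.

Conversely, suppose that $T(w^\top x+w_0)$ has squared loss below $1/20$. We may replace $w$ by $\Pi w$. If $w^\top z\le0$, then at least one value of $y$ incurs loss at least $1$. So $P(w^\top z\le0)<1/10$.

Call $v$ *peaked* if $w_v\ne0$ and $\|w_v\|_\infty\ge\beta\|w_v\|$. The entries of the chosen block have mean $0$, variance $\kappa$, and third absolute moment at most $\kappa^2$. The Berry–Esseen theorem bounds the Kolmogorov distance between a standardized sum of independent centered variables $X_i$ and the normal law by $\sum E|X_i|^3/(\sum EX_i^2)^{3/2}$ (see Shevtsova, 2010, for the constant). If $v$ is not peaked, it follows that

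$$P(w^\top z\le0\mid v)\ge\tfrac12-\beta\sqrt\kappa=\tfrac25,$$

and this is trivial when $w_v=0$. Hence more than three quarters of the vertices are peaked.

For a peaked vertex $v$ define

$$A_v=\{i:|w_{v,i}|\ge\beta\|w_v\|/2\},\qquad A'_v=\{i:|w_{v,i}|\ge\beta\|w_v\|/(4t)\}.$$

Then $1\le|A_v|\le4/\beta^2$ and $|A'_v|\le16t^2/\beta^2$. By the choice of $\gamma$, the map $\pi_{ev}$ is injective on $A'_v$ for all but one eighth of the edges at $v$. By regularity, at least a quarter of the edges have both endpoints peaked and both maps injective in this sense.

Take such an edge $e=\{u,v\}$, with $\|w_u\|\ge\|w_v\|$. Let $i\in A_u$ index an entry of $w_u$ of largest magnitude, and let $j=\pi_{eu}(i)$. The other elements of its fiber lie outside $A'_u$. So the left side of (16) has magnitude at least $\frac34\beta\|w_u\|\ge\frac34\beta\|w_v\|$.

On the right side, at most one index lies in $A'_v$, and the others contribute at most $\frac14\beta\|w_v\|$ in total. Therefore some element of $A_v$ also maps to $j$.

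Label each peaked $v$ by an independent uniform element of $A_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\frac14(\beta^2/4)^2=\zeta$.

Thus, when every labeling satisfies less than a fraction $\zeta$ of the edges, no output has squared loss below $1/20$. Running the algorithm for its allotted time and accepting when the loss is below $1/20$ decides an NP-hard problem with one-sided error. ■
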